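\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumptions}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:\ }}{\hfill$\Box$\par\medskip}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\ones{\mathbf{1}}
\def\eps{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{A Note on Disconnected Global Minima for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that $N+1$ is the exact width threshold for connectivity in two-layer ReLU networks with one output and $N$ Gaussian inputs of dimension $d$, where $(\log N)^4\le d\le N^{c_0}$ and $c_0$ is a small constant.
With high probability, for every nonzero label vector and every width from $N(\log N)^3/d$ to $N$, the set of global minima is disconnected, even modulo permutations of the neurons.
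For $\pm1$ labels, the barrier is asymptotically as high as the loss of the zero network.
\end{abstract}

\section{Introduction}
Independently trained networks can often be joined by a path of low loss \cite{Draxler,Garipov}.
This has been explained through the topology of sublevel sets \cite{Nguyen19,Nguyen21,Venturi},
through norm penalties which make barriers decay with the width \cite{Baturin,Freeman},
and through stability properties of particular solutions \cite{Kuditipudi,NBM,Shevchenko}.
The first explanation covers all solutions: by \cite{Nguyen21}, a first layer with $N+1$ neurons makes every sublevel set connected, where $N$ is the sample size.
This paper asks whether so many neurons are needed for typical data.

The known obstructions below width $N+1$ rely on special data:
\begin{enumerate}
\item In \cite{Nguyen21}, global minima are disconnected at width $N$ if the $N$ label vectors are linearly independent. This needs at least $N$ outputs, and the two separated minima differ by a swap of neurons.
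\item For one output, \cite{Kuditipudi} designs a data set with disconnected global minima for each width, and \cite{Sharifnassab} designs data sets with suboptimal minima for widths up to $N-2d+2$.
\end{enumerate}
With weight decay, the critical widths are characterized in \cite{KMP}, in terms of a polytope which depends on the data.

For generic inputs in $\RR^d$ there are good reasons to expect a much smaller threshold.
Already $4\lceil N/d\rceil$ neurons can fit any labels \cite{Bubeck}, and at about this width most activation patterns contain no bad local minimum \cite{Karhadkar}.
One may thus hope that the global minima become connected once the number of \emph{parameters} is well above $N$, or at least that the barriers shrink as the width approaches $N$.
We show that neither happens.

\paragraph{Main Contribution.}
Under Assumption \ref{ass} below, the following holds with high probability, simultaneously for all nonzero label vectors and all widths $m$ with $N(\log N)^3/d\le m\le N$ (Theorem \ref{thm:main}).
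There are at least $\lfloor m/2\rfloor!$ global minima which lie in different components, even after permuting neurons.
For $\pm1$ labels, every path between two of them reaches a loss of $(1-o(1))\Phi_0$, where $\Phi_0$ is the loss of the zero network.

The width $N$ cannot be increased by one, the barrier can never exceed $\Phi_0$, and the smallest width is within logarithmic factors of the number of neurons needed for interpolation.
So the worst barrier stays essentially maximal up to width $N$ and drops to zero at width $N+1$.
The labels may depend on the inputs; for instance, they may come from a single teacher neuron.

The minima that we construct have large output weights, of size polynomial in $N$, and we do not claim that gradient descent finds them.
They show that, in this range of widths, even approximate connectivity requires some restriction on the solutions, as in \cite{Baturin,Freeman,Kuditipudi,NBM}.
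Dimensions above $N^{c_0}$, other activations and the cross-entropy loss are not covered.

\paragraph{Preliminaries.}
Let $X\in\RR^{N\times d}$ have rows $x_1,\ldots,x_N$, let $y\in\RR^N$, and let $\sigma(z)=\max(z,0)$.
A network of width $m$ has parameters $\theta=(W_1,b_1,W_2)\in\RR^{d\times m}\times\RR^m\times\RR^m$. Its output and loss are
\begin{align*}
f(\theta)=\sigma(XW_1+\ones_Nb_1^T)W_2,\qquad \Phi(\theta)=\tfrac12\norm{f(\theta)-y}^2 .
\end{align*}
We write $L_\alpha=\{\theta:\Phi(\theta)\le\alpha\}$ and $\Phi_0=\frac12\norm y^2$.

\begin{assumptions}\label{ass}
The $x_i$ are independent standard Gaussian vectors, and $(\log N)^4\le d\le N^{c_0}$ with $c_0=10^{-8}$.
\end{assumptions}
We have not optimized $c_0$. Since the first layer is affine, any nondegenerate Gaussian law gives the same results.
Asymptotic notation refers to $N\to\infty$, with absolute implied constants, and ``w.h.p.'' means with probability $1-o(1)$. We always take $N$ large, and we fix
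\begin{gather*}
t=\sqrt{2\log N},\qquad \kappa=10^{-2},\qquad \delta=\omega=10^{-6},\qquad \rho=N^{-10},\qquad \eps=N^{-40},\\
s=\Big\lfloor \frac{d}{\kappa^2t^2}\Big\rfloor,\qquad r=\frac{3d}{(\log N)^3},\qquad K=\frac{d}{(\log N)^{3/2}} .
\end{gather*}
Note that $r\log N=o(K)$, $K\log N=o(d)$ and $1\ll r\ll s\le d$.

\section{Some Gaussian Estimates}
Let $\Psi(x)$ be the probability that a standard Gaussian exceeds $x$. For $x\ge0$ we have $\Omega(e^{-x^2/2}/(1+x))\le\Psi(x)\le e^{-x^2/2}$.

\begin{lemma}\label{lem:facts}\cite{Nelson,Vershynin}
\begin{enumerate}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
\item (Sudakov) If $Z_1,\ldots,Z_M$ are centered and jointly Gaussian with $\EE(Z_j-Z_l)^2\ge a^2$ for $j\ne l$, then $\EE\max_jZ_j=\Omega(a\sqrt{\log M})$.
\item The singular values of a standard Gaussian $k\times n$ matrix, $k\le n$, are within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$.
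\item (Hypercontractivity) If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, $\varrho\in[0,1]$, and $L\ge0$, then $\EE[L(Z)L(Z')]\le(\EE L(Z)^{1+\varrho})^{2/(1+\varrho)}$.
\end{enumerate}
\end{lemma}

The next lemma says that a widely spread family of vectors meets $r$ random linear constraints to high accuracy.
We reduce the error in rounds, each with fresh randomness, in the spirit of \cite{KimRoche}.

\begin{lemma}\label{lem:cover}
Let $\pi$ be a probability measure, let $\pi(E)\ge1/2$, and let $k\le r$.
Let $u:E\to\RR^{d-1}$ and $q:E\to\RR^k$ satisfy $\norm u\le1$, $\norm q\le\sqrt K/2$ and
\begin{align}\label{eq:spread}
\pi\{c\in E:\norm{u(c)-u_0}\le10^{-3}\}\le e^{-d/1000}\quad\text{for every }u_0 .
\end{align}
Then a standard Gaussian $G\in\RR^{k\times(d-1)}$ satisfies, with probability $1-e^{-\Omega(K)}$,
\begin{align*}
\pi\{c\in E:\norm{Gu(c)-q(c)}\le N^{-51}\}\ge e^{-O(K\log N)} .
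\end{align*}
\end{lemma}
\begin{proof}
We claim that there is a constant $\gamma\in(0,1/6]$ with the following property.
If $E'\subseteq E$ has $\pi(E')\ge e^{-o(d)}$ and $e:E'\to\RR^k$ has $\norm e\le1$, then with probability $1-e^{-\Omega(K)}$,
\begin{align}\label{eq:round}
\pi\{c\in E':\norm{e(c)+\gamma K^{-1/2}Gu(c)}\le1-\gamma^2\}\ge e^{-2K}\pi(E').
\end{align}
Draw $M=\lceil e^K\rceil$ independent points $c_j$ from $\pi(\cdot\,|E')$, independently of $G$, and put $u_j=u(c_j)$.
By \eqref{eq:spread}, with probability $1-e^{-\Omega(d)}$ we have $\norm{u_j\pm u_l}>10^{-3}$ for all $j\ne l$ and both signs.
Write $e(c_j)=\norm{e(c_j)}\hat e_j$ with $\norm{\hat e_j}=1$, and let $Z_j=-\hat e_j\cdot Gu_j$.
Given the $c_j$, we have $\EE(Z_j-Z_l)^2\ge\min_\pm\norm{u_j\pm u_l}^2$.
By parts 1 and 2 of Lemma \ref{lem:facts}, for a small constant $\gamma$ and with probability $1-e^{-\Omega(K)}$, some $j$ has $Z_j\ge6\gamma\sqrt K$, while all $j$ have $\norm{Gu_j}\le3\sqrt K$.
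For this $j$, the vector $\eta=\gamma K^{-1/2}Gu_j$ satisfies $\norm{\hat e_j+\eta}^2\le1-3\gamma^2$ and $\norm\eta\le3\gamma$.
By convexity, $c_j$ lies in the set in \eqref{eq:round}.
On the other hand, if $G$ violates \eqref{eq:round}, then the sample meets that set with probability at most $Me^{-2K}\le1/2$. This proves the claim.

Now write $G=\sum_{l=0}^La_lG_l$ with independent standard Gaussian $G_l$, where $a_l=\gamma(1-\gamma^2)^{l-1}$ for $l\ge1$, and $a_0\in[0,1]$ makes $\sum_la_l^2=1$.
Let $e_l=\sum_{j\le l}a_jG_ju-q$.
By concentration and Markov's inequality, with probability $1-e^{-\Omega(K)}$ we have $\norm{e_0}\le\sqrt K$ on a subset of $E$ of measure at least $1/4$.
Applying \eqref{eq:round} to $G_1,G_2,\ldots$ in turn gives $\norm{e_l}\le(1-\gamma^2)^l\sqrt K$ on a subset of measure at least $e^{-2lK}/4$. Take $L=O(\log N)$.
\end{proof}

\section{Existence of Trapped Neurons for Gaussian Inputs}
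Fix one coordinate and write $x_i=(\xi_i,g_i)$, where $\xi_i$ is that coordinate and $g_i\in\RR^{d-1}$.
We consider neurons $v=(u,h)\in\RR^{d-1}\times\RR$ with pre-activations
\begin{align*}
z_i(v)=\xi_i+u\cdot g_i-h .
\end{align*}
Let $R=\{i:\xi_i\ge0.9t\}$ and $n=\lfloor N^{-5\delta}|R|\rfloor$.
Let $P$ consist of the first $2dsn$ indices in $R$, and let $Q=R\setminus P$.
We split $P$ into $2d$ \emph{groups} $P_1,\ldots,P_{2d}$, and each group into $s$ \emph{parts} of size $n$.
Standard tail bounds and Lemma \ref{lem:facts} show that w.h.p.
\begin{gather}
|R|=(1+o(1))N\Psi(0.9t)\le N^{0.19},\qquad \norm{x_i}\le2\sqrt d\ \text{ and }\ |\xi_i|\le2t\ \text{ for all }i,\label{eq:typical}\\
\text{the singular values of }(g_i)_{i\in I}\text{ lie in }[\sqrt d/2,2\sqrt d]\text{ whenever }|I|\le r.\label{eq:rip}
\end{gather}
In particular, each $z_i$ is $3\sqrt d$-Lipschitz.

The result of this section provides neurons with prescribed values on a small set $I$ and almost no output elsewhere. Each one sits in a well of a weighted sum of activations, and the bottom of the well is barely below zero.

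\begin{theorem}\label{thm:neuron}
Let Assumption \ref{ass} hold. W.h.p.\ the following is true for all $I\subseteq[N]\setminus R$ with $|I|\le r$, and all $p\in[1/N,1]^I$ and $\nu\in[-1,1]^I$ with $\nu\cdot p=\omega d^{-2}$. Define
\begin{align*}
\ell(v)=\sum_{i\in I}\nu_i\sigma(z_i(v))+\sum_{i\in Q}\sigma(z_i(v))-\omega\sum_{i\in P}\sigma(z_i(v)).
\end{align*}
Then there is a closed ball $B\subset\RR^d$ with radius $\rho$ and center $v$ such that:
\begin{enumerate}
\item $|z_i(v)-p_i|\le N^{-50}$ for $i\in I$, $z_i(v)\le-1$ for $i\notin I\cup R$, and $\sum_{i\in R}\sigma(z_i(v))\le2d^{-2}$.
\item $\ell(v)\le-\eps$, $\ell\ge-4\eps$ on $B$, and $\ell\ge N^{-30}$ on the boundary of $B$.
\end{enumerate}
\end{theorem}

The neuron will be a supporting hyperplane of the samples in $Q$, with $s$ samples of $P$ lying just beyond it.
For the rest of the section we condition on $R$ and on $(\xi_i)_{i\notin R}$, and assume that these satisfy \eqref{eq:typical}.
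The remaining variables are independent, the $g_i$ are standard Gaussian, and for $i\in R$ the variable $\xi_i$ has density $\varphi(\xi)=e^{-\xi^2/2}/(\sqrt{2\pi}\,\Psi(0.9t))$ on $[0.9t,\infty)$.

For $c\in\RR^{d-1}$, let
\begin{align*}
H(u)=\max_{i\in Q}(\xi_i+u\cdot g_i),\qquad \Gamma(c)=\min_{\norm u\le1/10}\big(H(u)-u\cdot c\big).
\end{align*}
The function $\Gamma$ is concave and $\frac1{10}$-Lipschitz.
Let $u(c)$ be the minimizer of least norm, $h(c)=H(u(c))$ and $v(c)=(u(c),h(c))$. Then $z_i(v(c))\le0$ for $i\in Q$.
We call $c$ \emph{regular} if the following hold, with $(u,h)=v(c)$:
\begin{enumerate}
\item[(R1)] $\norm c\le1.01\kappa t$, \ $\norm u\le2\kappa$, \ $u\cdot c\ge\kappa^2t/3$, \ $h\ge(1-\delta)t\sqrt{1+\norm u^2}$, \ and \ $0.99t\le\Gamma(c)\le(1-0.4\kappa^2)t$.
\item[(R2)] For every $\mu\in[1,d/(40t^2)]$, the function
\begin{align*}
\Lambda(v')=\sum_{i\in Q}\sigma(z_i(v'))+\mu\big(h'-u'\cdot c-\Gamma(c)\big),\qquad v'=(u',h'),
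\end{align*}
is nonnegative, and it is at least $N^{-29}$ when $\norm{v'-v(c)}=\rho$.
\end{enumerate}
Note that $\Lambda(v(c))=0$, and that regularity depends only on the samples in $Q$.
From now on, $\pi$ is the centered Gaussian measure on $\RR^{d-1}$ with covariance $I/s$.

\begin{lemma}\label{lem:regular}
If $c\sim\pi$ is independent of the data, then $c$ is regular w.h.p.
\end{lemma}
\begin{proof}
\step{Bounds on $H$ and $\Gamma$.}
Fix $u$ with $\norm u\le1/10$ and put $\xi_0=(1-\delta/2)t/\sqrt{1+\norm u^2}\ge0.9t$.
The expected number of $i\in Q$ with $\xi_i\ge\xi_0$ and $u\cdot g_i\ge\xi_0\norm u^2$ is at least $(1-o(1))N\Psi(\xi_0)\Psi(\xi_0\norm u)\ge N^{\delta/2}$.
So there are at least two such $i$, except with probability $\exp(-N^{\delta/2}/8)$.
A union bound over a $1/d$-net, which has at most $d^d$ points, shows that w.h.p.
\begin{align}\label{eq:H}
H'(u)\ge(1-\delta)t\sqrt{1+\norm u^2}\quad\text{for all }\norm u\le1/10,
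\end{align}
where $H'$ is either $H$ or the same maximum with any one sample deleted.
W.h.p.\ we also have $\norm c=(1+o(1))\kappa t$ and, since $N\Psi(t)=o(1)$, $H(c/t)\le t\sqrt{1+\norm c^2/t^2}$. Hence
\begin{align}\label{eq:Gamma}
\Gamma(c)\le(1-\kappa^2/2+o(1))\,t .
\end{align}
Let $\norm{c'-c}\le1$, and let $u'$ minimize $H'(u)-u\cdot c'$ over $\norm u\le1/10$. The minimum is at most $\Gamma(c)+1$.
So \eqref{eq:H} and \eqref{eq:Gamma} give $0.49\norm{u'}^2-\kappa\norm{u'}+\kappa^2/2-\delta\le o(1)$ and $u'\cdot c'\ge(\kappa^2/2-\delta-o(1))t$. As $\delta=\kappa^2/100$, we get
\begin{align}\label{eq:u}
\norm{u'}\le2\kappa,\qquad u'\cdot c'\ge\kappa^2t/3 .
\end{align}
Taking $H'=H$ and $c'=c$ proves (R1); the lower bound on $\Gamma(c)=h-u\cdot c$ follows from the other bounds.

\step{The dual weights are small.}
Let $(u,h)=v(c)$. Since $u$ is an interior minimizer, there is a probability vector $\beta$ on $\{i\in Q:z_i(v(c))=0\}$ with $\sum_i\beta_ig_i=c$.
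We show that w.h.p.\ all $\beta_j\le b:=20t^2/d$.

Let $c_j=(c-bg_j)/(1-b)$, so that $\norm{c_j-c}=O(t^2/\sqrt d)\le1$.
Define $v_j=(u_j,h_j)$ like $v(c_j)$, but with sample $j$ deleted.
Gaussian regression gives $g_j=-Ac_j+\zeta_j$, where $A=b(1-b)/(s^{-1}+b^2)=(20+o(1))/\kappa^2$, and $\zeta_j$ is a centered Gaussian with covariance at most $I$, independent of $c_j$ and of the other samples.
Thus $u_j\cdot\zeta_j\le t$ for all $j$, except with probability $N\Psi(10t)$.
By \eqref{eq:u} we then have $u_j\cdot g_j\le-5t$, so $z_j(v_j)<0$, while $z_i(v_j)\le0$ for all other $i\in Q$.
Suppose that $\beta_j>b$. Subtracting $b$ from $\beta_j$ and normalizing gives a probability vector $\beta'$ with $\sum_i\beta_i'g_i=c_j$ and $\beta_j'>0$. Therefore
\begin{align*}
0>\sum_i\beta_i'\big(z_i(v_j)-z_i(v(c))\big)=(h-u\cdot c_j)-(h_j-u_j\cdot c_j),
\end{align*}
which contradicts the optimality of $v_j$.

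\step{Growth.}
Let $\eta=N^{-15}$ and $\Delta=\sum_k\big(2\Gamma(c)-\Gamma(c+\eta e_k)-\Gamma(c-\eta e_k)\big)$, where $e_k$ are the coordinate vectors.
By Gaussian integration by parts, the second partial derivatives of $x\mapsto\EE_c\Gamma(c+x)$ are at most $\sqrt s$ in absolute value.
So $\EE_c\Delta\le d\sqrt s\,\eta^2$, and since $\Delta\ge0$, w.h.p.\ $\Delta\le N^{-29}$.
For $c'=c\pm\eta e_k$, the two numbers $\Gamma(c)-u\cdot(c'-c)-\Gamma(c')$ are nonnegative and add up to the $k$-th term of $\Delta$. Each is thus at most $\Delta$.
As $H(u')-u'\cdot c\ge\Gamma(c')+u'\cdot(c'-c)$ for $\norm{u'}\le1/10$, we obtain
\begin{align}\label{eq:growth}
H(u')-u'\cdot c-\Gamma(c)\ge\eta\norm{u'-u}_\infty-N^{-29}.
\end{align}
Put $Z_1=\max_{i\in Q}\sigma(z_i(v'))$ and $Z_2=h'-u'\cdot c-\Gamma(c)=-\sum_i\beta_iz_i(v')\ge-Z_1$. Since $\mu\ge1$ and $\mu\beta_i\le1/2$,
\begin{align*}
\Lambda(v')=\sum_{i\in Q}\Big[(1-\mu\beta_i)\sigma(z_i(v'))+\mu\beta_i\sigma(-z_i(v'))\Big]\ge\frac{Z_1}2+\sigma(Z_2)\ge\frac12\max(Z_1+Z_2,|Z_2|).
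\end{align*}
Let $\norm{v'-v(c)}=\rho$. If $\norm{u'-u}_\infty\ge N^{-12}$, then $Z_1+Z_2\ge N^{-28}$ by \eqref{eq:growth}.
Otherwise $|h'-h|\ge\rho/2$, and $|Z_2|=|h'-h-(u'-u)\cdot c|\ge\rho/4$. This proves (R2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neuron}]
Round $p$ and $\nu$ to multiples of $N^{-51}$. This leaves $N^{O(r)}=e^{o(K)}$ triples $(I,p,\nu)$, each with $|\nu\cdot p-\omega d^{-2}|\le N^{-50}$.
For these we prove statement 1 with accuracy $N^{-51}$, together with
\begin{align}\label{eq:goal}
-3\eps\le\ell(v)\le-2\eps,\qquad \ell\ge\ell(v)\ \text{ on }B,\qquad \ell\ge\ell(v)+N^{-29}\ \text{ on }\partial B .
\end{align}
This suffices, because the rounding changes $\ell$ by at most $N^{-50}$ on $B$.

\step{Step 1: prescribing the values on $I$.}
We say that a set of samples \emph{blocks} $c$ if it contains some $i$ with $z_i(v(c))>-1$.
Fix the samples in $Q$ and a regular $c$.
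A sample $i\notin R$ blocks $c$ only if $u(c)\cdot g_i\ge0.09t$, which has probability at most $\Psi(4.5t)\le N^{-20}$.
A sample in $P$ blocks $c$ with probability at most $\Psi((1-\delta)t-1)/\Psi(0.9t)\le N^{3\delta}/|R|$. Hence
\begin{align}\label{eq:block}
\text{a given group blocks a given regular $c$ with probability at most }N^{-\delta}.
\end{align}
By Lemma \ref{lem:regular} and Markov's inequality, w.h.p.\ the regular points not blocked by $[N]\setminus Q$ have $\pi$-measure at least $1/2$.

Given $(I,p)$, let $E$ be the larger set of regular points not blocked by $[N]\setminus(Q\cup I)$. It is independent of $G=(g_i)_{i\in I}$.
If $c\in E$ and $\norm{u(c)-u_0}\le10^{-3}=\kappa/10$, then (R1) gives $\norm{u_0}\le2.1\kappa$ and $u_0\cdot c\ge\kappa^2t/5$. This half-space has $\pi$-measure at most $e^{-d/250}$, so \eqref{eq:spread} holds.
We can therefore apply Lemma \ref{lem:cover} with $q_i(c)=p_i-\xi_i+h(c)$, for which $\norm q\le4t\sqrt r\le\sqrt K/2$.

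For $A\subseteq[2d]$, let $E_A$ be the set of regular $c$ which satisfy $|z_i(v(c))-p_i|\le N^{-51}$ for $i\in I$, and which are blocked neither by $[N]\setminus(I\cup R)$ nor by any $P_k$ with $k\in A$.
This set does not depend on the groups outside $A$.
A union bound over $(I,p)$ shows that w.h.p., for all $(I,p)$ and $A$,
\begin{align}\label{eq:mass}
\pi(E_A)\ge\pi(E_{[2d]})\ge e^{-O(K\log N)}=e^{-o(d)} .
\end{align}
Let $\pi_A=\pi(\cdot\,|E_A)$.

\step{Step 2: most groups are harmless.}
Start from $A=\emptyset$, and keep adding any $k$ with $\pi(E_{A\cup\{k\}})<(1-d^{-2})\pi(E_A)$.
For fixed $A$ and $k\notin A$, this inequality has probability at most $d^2N^{-\delta}$ conditionally on all samples outside $P_k$, by \eqref{eq:block} and Markov's inequality.
So the process makes $d$ steps with probability at most $(2d\cdot d^2N^{-\delta})^d\le e^{-d}$.
Hence w.h.p., for every $(I,p)$ there is $A$ with
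\begin{align}\label{eq:harmless}
|A|<d,\qquad \pi_A\{c:\ c\text{ is blocked by some group}\}\le2/d .
\end{align}

\step{Step 3: a weighted count inside one group.}
Fix $(I,p,\nu)$ and any $A$ with $|A|<d$. Condition on everything except the groups outside $A$, and assume $\pi(E_A)\ge e^{-o(d)}$ as in \eqref{eq:mass}, and \eqref{eq:rip} for $I$.
A \emph{transversal} $S$ of a group $P_k$, $k\notin A$, contains one sample from each of its $s$ parts. Put
\begin{align*}
\bar g=\frac1s\sum_{j\in S}g_j,\qquad \mu=\omega s-\sum_{i\in I}\nu_i=\frac{(1+o(1))d}{100t^2},\qquad c(S)=\frac1\mu\Big(\omega s\,\bar g-\sum_{i\in I}\nu_ig_i\Big).
\end{align*}
Then $\bar g\sim\pi$ and $c(S)=\chi\bar g-a$, where $\chi=1+o(1)$ and $\norm a\le2\sqrt{rd}/\mu=o(1)$.
Let $L$ be the density of $\pi_A$ with respect to the law of $c(S)$. Since $st^2=O(d)$, for $c\in E_A$ we have
\begin{align*}
L(c)=\frac{\chi^{d-1}}{\pi(E_A)}\exp\Big(\frac s2\big(\chi^{-2}\norm{c+a}^2-\norm c^2\big)\Big)\le e^{o(d)} .
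\end{align*}
Call $S$ \emph{admissible} if $c=c(S)\in E_A$ and $|u(c)\cdot(g_j-\bar g)|\le\kappa^2t/20$ for all $j\in S$.
The vectors $g_j-\bar g$ are independent of $\bar g$. So given $c\in E_A$, the second condition fails with probability at most $2s\Psi(\kappa t/40)=o(1)$.

Given the $g_j$ of an admissible $S$, the numbers $D_j=z_j(v(c))$, $j\in S$, are translates of the $\xi_j$.
Let $\psi$ be the density of the following target law for them.
The first $s-1$ of them are independent and uniform on $[d^{-2}/s,\ d^{-2}/s+d^{-5}]$, and, independently,
\begin{align}\label{eq:level}
\sum_{i\in I}\nu_iz_i(v(c))-\omega\sum_{j\in S}D_j\quad\text{is uniform on }[-3\eps,-2\eps].
\end{align}
On the support of $\psi$ we have $|\sum_jD_j-d^{-2}|\le N^{-39}$ and all $D_j\ge d^{-3}/2$.
The marginal density $\psi_T$ of a proper subset $T$ of the coordinates is at most $d^{5|T|}$; if $T$ contains the last coordinate, use the randomness of an omitted one.
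The full density is at most $d^{5s}/\eps$. In all cases $\psi_T\le(d^5N^{o(1)})^{|T|}$.
Moreover, on the support of $\psi$,
\begin{align*}
\xi_j=D_j+\Gamma(c)-u(c)\cdot(g_j-\bar g)-u(c)\cdot(\bar g-c)\in[0.9t,\ (1-\kappa^2/3)t],
\end{align*}
and on this interval $n\varphi\ge\Omega(N^{1-5\delta-(1-\kappa^2/3)^2})\ge N^{\kappa^2/2}$.

Define $W(S)=L(c(S))\,\psi(D)/\prod_{j\in S}\varphi(\xi_j)$ for admissible $S$, and $W(S)=0$ otherwise. Integrating out the $\xi_j$ gives
\begin{align}\label{eq:first}
\EE W(S)=1-o(1),\qquad \EE\big[W(S)\ones_{c(S)\in\mathcal C}\big]\le\pi_A(\mathcal C)\quad\text{for every Borel set }\mathcal C.
\end{align}
Suppose that $S$ and $S'$ agree exactly in a nonempty set $T$ of parts. Their means have correlation $|T|/s$.
Integrate out the $\xi_j$ again, and apply hypercontractivity with $\EE L=1$ and $d/s=O(\log N)$:
\begin{align*}
\EE[W(S)W(S')]&\le\big(nd^5N^{-\kappa^2/2+o(1)}\big)^{|T|}\,\EE[L(c(S))L(c(S'))],\\
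\EE[L(c(S))L(c(S'))]&\le(\sup L)^{2|T|/s}\le N^{o(|T|)} .
\end{align*}
Define the \emph{weight} of a family of transversals as $n^{-s}\sum_SW(S)$.
Disjoint transversals are independent, and at most a fraction $n^{-|T|}$ of all pairs agree exactly in $T$.
So the total weight of the transversals of $P_k$ has variance at most $(1+N^{-\kappa^2/3})^s-1=o(1)$.

\step{Step 4: some group succeeds.}
We distinguish three ways in which a group $P_k$, $k\notin A$, can fail.
\begin{enumerate}
\item[(a)] Its total weight is below $0.9$, or the $S$ for which $P_k\setminus S$ blocks $c(S)$ have weight above $0.2$.
\item[(b)] The set $\mathcal C$ of points blocked by $P_1\cup\cdots\cup P_{k-1}$ has $\pi_A(\mathcal C)\le2/d$, and yet the $S$ with $c(S)\in\mathcal C$ have weight above $0.2$.
\item[(c)] The same as (b), with $P_{k+1}\cup\cdots\cup P_{2d}$.
\end{enumerate}
The events (a) are independent and have probability $o(1)$, by Chebyshev's inequality and \eqref{eq:block}.
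By \eqref{eq:first}, event (b) has probability $o(1)$ conditionally on the earlier groups, and (c) has probability $o(1)$ conditionally on the later groups.
Expose the groups in increasing order for (b), and in decreasing order for (c).
It follows that each kind of failure affects fewer than $d/3$ groups, except with probability $3\cdot4^d\,o(1)^{d/3}$.
This permits a union bound over all $(I,p,\nu)$ and all $A$.

Now take $A$ as in \eqref{eq:harmless}. More than $d$ groups lie outside $A$, so one of them does not fail.
It has a transversal $S$ with $W(S)>0$ such that $P\setminus S$ does not block $c=c(S)\in E_A$.
Then $v=v(c)$ satisfies statement 1, and $\ell(v)\in[-3\eps,-2\eps]$ by \eqref{eq:level}.
On the ball $B$ around $v$, the samples in $I\cup S$ are active and those in $P\setminus S$ are inactive. By the definitions of $\mu$ and $c(S)$, for $v'\in B$,
\begin{align*}
\ell(v')=\sum_{i\in Q}\sigma(z_i(v'))+\sum_{i\in I}\nu_iz_i(v')-\omega\sum_{j\in S}z_j(v')=\ell(v)+\Lambda(v').
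\end{align*}
So \eqref{eq:goal} follows from (R2).
\end{proof}

\section{Necessity of Width $N+1$ for Arbitrary Labels}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. W.h.p.\ the following is true for every $y\ne0$ and every width $m$ with $\boxed{N(\log N)^3/d\le m\le N}$.
There are $\lfloor m/2\rfloor!$ points of zero loss such that, for every
\begin{align*}
0\le\alpha\le\alpha_*:=\max\big(0,\ \Phi_0-N^{1/5}\norm y_\infty^2\big),
\end{align*}
no two of them lie in the same connected component of $L_\alpha$, even after permuting their neurons.
\end{theorem}

The idea is to choose a vector $\lambda$ close to $-y$, and $m$ neurons from Theorem \ref{thm:neuron} whose features nearly cancel in a single way.
Before any neuron can leave its ball, all outputs that the features can produce become almost orthogonal to $\lambda$.
The function $\mathcal D$ below plays the role of the determinant in \cite{Nguyen21}. Pinning neurons by a dual vector is familiar from the convex theory of regularized networks \cite{KMP}.

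\medskip
\begin{proof}
Apply Theorem \ref{thm:neuron} to each of the first eight coordinates, and assume \eqref{eq:typical} and \eqref{eq:rip} for each.
The resulting sets $R^1,\ldots,R^8$ are disjoint w.h.p., since $N\Psi(0.9t)^2=o(1)$. The rest of the proof is deterministic.

By scaling $W_2$ we may assume $\norm y_\infty=1$.
Form two disjoint sets, each consisting of four of the $R^k$ and two further samples. One of them misses an index with $|y_i|=1$.
Call it $C=R^1\cup\cdots\cup R^4\cup\{i_+,i_-\}$, so that $|C|\le5N^{0.19}$.
Give two of the sets $R^k=Q^k\cup P^k$ the type $+1$ and the other two the type $-1$. Define
\begin{align*}
\lambda_i=\begin{cases}
\tau & i\in Q^k,\ R^k\text{ has type }\tau,\\
-\tau\omega & i\in P^k,\ R^k\text{ has type }\tau,\\
\pm1 & i=i_\pm,\\
-y_i & i\notin C.
\end{cases}
\end{align*}
After reversing all types and exchanging $i_\pm$ if necessary, $\sum_{i\in C}\lambda_iy_i\le0$. With $Y=\sum_{i\notin C}y_i^2\ge1$, this gives
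\begin{align}\label{eq:lambda}
-N\le\lambda\cdot y\le-Y,\qquad \norm\lambda^2\le Y+|C| .
\end{align}

\step{Step 1: the neurons.}
Let $J=m-|C|$, and note that $|C|=o(J)$. Since $m\le N$, we can split $[N]\setminus C$ into nonempty blocks $O_1,\ldots,O_J$ of size at most $\lceil N/J\rceil$. Put $O_0=O_{J+1}=\emptyset$.
Each of the $m$ neurons receives a sign $\tau_j$ and a vector $p^j\in\RR^N$, whose nonzero entries are as follows.
\begin{itemize}
\item The \emph{chain} neuron $j\in\{0,\ldots,J\}$ has sign $(-1)^j$ and value $1/d$ on $O_j\cup O_{j+1}$.
\item Each sample $i$ in a set $R^k$ of type $\tau$, $k\le4$, has a \emph{leaf} neuron with sign $-\tau$ and value $1/d$ at $i$. One chain neuron of sign $\tau$ also gets the value $1/d$ at $i$; we use different chain neurons for different $i$.
\item One last neuron, indexed by $*$, has sign $-1$.
\item At $i_+$, every neuron has value $1/2$ if its sign is $+1$, and $1/4$ otherwise. Its value at $i_-$ is chosen so that $\tau_j\lambda\cdot p^j=\omega d^{-2}$.
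\end{itemize}
The support $I_j$ of $p^j$ has size at most $2\lceil N/J\rceil+3\le r$. As $r=o(d)$, the values at $i_+$ and $i_-$ differ by $o(1)$.
Since $I_j$ contains at most one sample of $R^1\cup\cdots\cup R^4$, some $R^k$ of type $\tau_j$ is disjoint from $I_j$.
Apply Theorem \ref{thm:neuron} to this coordinate, with $p^j$ and $\nu=\tau_j\lambda$ restricted to $I_j$. We obtain a ball $B_j$ and a function $\ell_j$.

For $V=(v_j)_j\in\prod_jB_j$, let $F=F(V)\in\RR^{N\times m}$ have entries $F_{ij}=\tau_j\sigma(z_i(v_j))$. Then
\begin{align}\label{eq:F}
\lambda\cdot F_{:j}=\ell_j(v_j),\qquad \norm{\tau_jF_{:j}-p^j-e^j}_\infty\le N^{-9},
\end{align}
where $e^j\ge0$ is supported on a set $R^k$ of type $\tau_j$ and $\norm{e^j}_1\le2d^{-2}$.
Let $M\in\RR^{(m-1)\times m}$ consist of one fixed row of $F$ from each block, and of the rows in $C\setminus\{i_-\}$.

\step{Step 2: the features cancel in only one way.}
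We claim that for every $V$ and every $a\in\RR^m$, with $A=\norm a_1$,
\begin{align}\label{eq:claim}
a_0\ge0\ \text{ and }\ \norm{Ma}_\infty\le N^{-9}A\quad\Longrightarrow\quad a_j\ge N^{-2}A\ \text{ for all }j .
\end{align}
By \eqref{eq:F}, the row from $O_j$ gives $|a_j-a_{j-1}|\le2dN^{-9}A$. So all chain coefficients are within $N^{-7}A$ of $a_0$, and in particular $a_0\le2A/J$.
For $i\in R^k$, the coefficient $a_{(i)}$ of the leaf of $i$ satisfies
\begin{align}\label{eq:leaf}
\Big|a_{(i)}-a_0-d\sum_ja_je^j_i\Big|\le2N^{-7}A .
\end{align}
Hence $\sum_i|a_{(i)}|\le|C|a_0+2A/d+o(A)=o(A)$.
The row $i_+$ now reads $\frac J2(\frac12-\frac14)a_0-\frac14a_*=o(A)$.
So $a_*=Ja_0/2+o(A)$ and $A=3Ja_0/2+o(A)$, which gives $a_0\ge A/(2N)$ and $a_*\ge A/4$.
Thus only leaves can have negative coefficients. By \eqref{eq:leaf},
\begin{align*}
a_{(i)}\ge\frac{a_0}2-d\sum_{j\text{ leaf}}\sigma(-a_j)e^j_i .
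\end{align*}
Summing the negative parts yields $\sum_i\sigma(-a_{(i)})\le\frac2d\sum_i\sigma(-a_{(i)})$. So they vanish, and $a_{(i)}\ge a_0/2$. This proves \eqref{eq:claim}.

Applying \eqref{eq:claim} to $a$ or $-a$, we find that
\begin{align}\label{eq:inverse}
\norm a_1\le N^9\norm{Ma}_\infty\quad\text{whenever $a$ has a zero entry.}
\end{align}
So $M$ without its column $0$ is invertible. By \eqref{eq:claim}, the kernel of $M$ is spanned by a vector $w$ with $\norm w_1=1$ and all $w_j\ge N^{-2}$, which depends continuously on $V$. Define
\begin{align*}
\mathcal D(V)=\lambda\cdot Fw=\sum_jw_j\ell_j(v_j).
\end{align*}
For any $a$, the bound \eqref{eq:inverse} applies to $a-(a_0/w_0)w$. Therefore
\begin{align}\label{eq:key}
\Big|\lambda\cdot Fa-\frac{a_0}{w_0}\mathcal D(V)\Big|\le N^9\norm{Ma}_\infty\max_j|\ell_j(v_j)| .
\end{align}

\step{Step 3: the barrier.}
Let $U$ be the set of $\theta$ in which the weights and bias of each neuron $j$ are $\gamma_j$ times those of $v_j$, where $\gamma_j>0$, $v_j$ is in the interior of $B_j$, and $\mathcal D(V)<0$. The output weights are arbitrary.
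This set is open, and $f(\theta)=Fa$ with $a_j=\tau_j\gamma_j(W_2)_j$.

A point $\theta\in\partial U$ has the same form, with $\gamma_j\ge0$, $v_j\in B_j$ and $\mathcal D(V)\le0$.
Since all $\ell_j\ge-4\eps$, we get $w_j\ell_j(v_j)\le4\eps$, and so $|\ell_j(v_j)|\le N^{-37}$ for all $j$.
In particular no $v_j$ lies on $\partial B_j$. As $\theta\notin U$, either $\mathcal D(V)=0$ or some $\gamma_j=0$.
Using \eqref{eq:key} in the first case and \eqref{eq:inverse} in the second, we obtain
\begin{align*}
|\lambda\cdot f(\theta)|\le N^{-28}\norm{f(\theta)}_\infty .
\end{align*}
If $\Phi(\theta)\le\Phi_0$, then $\norm{f(\theta)}\le2\sqrt N$, so $|\lambda\cdot f(\theta)|\le1/2$. By \eqref{eq:lambda} and the Cauchy--Schwarz inequality,
\begin{align*}
2\Phi(\theta)\ge\frac{(Y-1/2)^2}{Y+|C|}\ge Y-|C|-1\ge2\Phi_0-2|C|-1,
\end{align*}
and the fraction is strictly positive. Hence $\Phi>\alpha_*$ on all of $\partial U$.
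For $\alpha\le\alpha_*$, every component of $L_\alpha$ that meets $U$ is thus contained in $U$.

\step{Step 4: $U$ contains a point of zero loss.}
Let $T\in[N^{30},N^{43}]$, and start from the centers of the balls.
Change the vector $u$ of each chain neuron $j$ by the correction of least norm which achieves
\begin{align*}
z_i(v_j)=1/d+\tau_jy_i/T\ \text{ for }i\in O_j,\qquad z_i(v_j)=1/d\ \text{ for }i\in O_{j+1}.
\end{align*}
By \eqref{eq:rip}, the correction has norm at most $N^{-50}+1/T\le2/T$. So $v_j$ stays inside $B_j$, and $\ell_j(v_j)$ changes by at most $N^2/T$.
Let $a$ be the unique vector with $a_0=T$ such that $Fa$ agrees with $y$ on the rows of $M$.
The block rows force $a_j=T$ along the chain, and then $Fa=y$ on all blocks. So $Fa$ and $y$ agree everywhere except possibly at $i_-$.

The number $\lambda\cdot Fa$ is continuous in $T$, and equals $T\mathcal D(V)/w_0+o(1)$ by \eqref{eq:key}.
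At $T=N^{30}$ it exceeds $-1$, because $\mathcal D\ge-4\eps$.
At $T=N^{43}$ all $\ell_j(v_j)\le-\eps/2$, so it is below $-N$.
By \eqref{eq:lambda}, some $T$ gives $\lambda\cdot Fa=\lambda\cdot y$. Since $\lambda_{i_-}\ne0$, it follows that $Fa=y$.
For this $T$ we also have $\mathcal D(V)<0$, as $\lambda\cdot y\le-1$. This gives a point of $U$ with zero loss.

\step{Step 5: counting.}
Throughout $U$, the samples outside $C$ on which a neuron is active are $O_j\cup O_{j+1}$ for the chain neuron $j$, and none for the other neurons.
This family of sets is invariant under permutations of the neurons, and it determines the order of the blocks up to reversal.
Repeating the construction for all orders thus gives $J!/2\ge\lfloor m/2\rfloor!$ sets $U$ which remain pairwise disjoint after permuting neurons. Steps 3 and 4 complete the proof.
\end{proof}

\paragraph{Sharpness.}
For $\alpha\ge\Phi_0$, the set $L_\alpha$ is connected at every width: by convexity one can shrink $W_2$ to zero inside $L_\alpha$, and then move the first layer freely.
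For $\pm1$ labels, Theorem \ref{thm:main} thus leaves open only the levels between $N/2-N^{1/5}$ and $N/2$.
For $m\ge N+1$ and distinct inputs, every sublevel set is connected by the proof of \cite[Theorem 3.1]{Nguyen21}.
That proof uses strict monotonicity of $\sigma$ only in its last step, which for two layers is a convex problem in $W_2$, so it applies to ReLU.

\paragraph{Several outputs.}
At $m=N$, the matrix $F$ is invertible throughout $U$, because $\ker M$ is spanned by $w$ and $\lambda\cdot Fw\ne0$. It can then fit any further outputs.
Applying the theorem to one nonzero column of the label matrix shows that, at width $N$, the global minima are disconnected for every output dimension and all nonzero labels.

\end{document}
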